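# Strong solutions of generalized vector equilibrium problems with definable data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fu and Wan solved a vector equilibrium problem with a set-valued mapping $T$ in the weak sense, where the element of $T(y)$ may depend on the test point. We look for one element that serves all test points. For coercive finite-dimensional problems on closed convex sets with definable (for example, semialgebraic) data, we obtain such a solution, even of Pareto type, from convexity conditions and from monotonicity and closedness along segments. No other continuity of the data or of the moving cone is needed. The proof counts an Euler characteristic in two ways. In particular, a coercive definable vector variational inequality with a fixed solid cone and a hemicontinuous quasimonotone operator with compact convex values has a strong solution. Without definability, we obtain approximate strong solutions for bounded operators of this kind on totally bounded convex subsets of normed spaces. Examples show that the hypotheses of Fu and Wan alone do not give strong solutions, and that our Pareto theorem fails without definability.

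**Key Words:** Vector equilibrium problem, strong solution, moving cone, quasimonotonicity, o-minimal structure, Euler characteristic

## 1 Introduction

Let $X,Y,Z$ be real topological vector spaces, $K\subset X$ a nonempty convex set and $D\subset Y$. For each $y\in K$, let $C(y)\subset Z$ be a closed convex cone, and put
$$C_0(y):=C(y)\setminus(-C(y)).$$
Let $T:K\rightrightarrows D$ and $f:K\times K\times D\rightrightarrows Z$ have nonempty values. We consider the following problems. The first two keep the names given to them by Fu and Wan [9].

(GVEP 1) Find $y\in K$ such that $\forall x\in K$, $\exists v\in T(y)$, $f(x,y,v)\not\subset\operatorname{int}C(y)$.

(GVEP 3) Find $y\in K$ and $v\in T(y)$ such that $f(x,y,v)\not\subset\operatorname{int}C(y)$, $\forall x\in K$.

(GVEP 4) Find $y\in K$ and $v\in T(y)$ such that $f(x,y,v)\not\subset C_0(y)$, $\forall x\in K$.

Solutions of (GVEP 1) are called weak, and solutions of (GVEP 3) strong. If $C(y)\ne Z$, then $\operatorname{int}C(y)\subset C_0(y)$. So for proper cones each problem in the list is stronger than the preceding one. Two special cases will guide us.

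(1) Let $D=L(X,Z)$ and $f(x,y,t)=\langle t,y-x\rangle$, where $\langle t,x\rangle$ is the value of $t$ at $x$. Then (GVEP 1) is the vector variational inequality of Konnov and Yao [12].

(2) If, in addition, $T$ is single valued and $C$ is a fixed pointed cone, then (GVEP 4) is the Pareto form of that inequality, studied by Fang and Huang [8].

The main theorem of Fu and Wan [9, Theorem 3] solves (GVEP 1). It assumes that $f$ is pseudomonotone, concave in $x$, upper semicontinuous in $y$, hemicontinuous with respect to $T$ and coercive, and that $y\mapsto Z\setminus\operatorname{int}C(y)$ has a closed graph. Related results, including quasimonotone versions and weaker coercivity conditions, appear in [1, 6, 13]. In [9], (GVEP 3) is posed but no existence theorem is given for it.

For scalar variational inequalities with compact convex values, a minimax theorem turns weak solutions into strong ones, and quasimonotonicity suffices for existence (Aussel and Hadjisavvas [3]). In the vector case this step fails, because the complement of $\operatorname{int}C(y)$ is not convex. The results on (GVEP 3) known to us require more than hemicontinuity of $T$, or impose conditions on a scalarized problem; see [2, 14, 15]. Under hemicontinuity alone, a weak solution need not be strong (Example 1).

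The purpose of this paper is to solve (GVEP 3) with continuity assumed only along segments.

- Theorem 1 solves (GVEP 4) for finite-dimensional definable data on a closed convex set. It keeps the diagonal, concavity and coercivity conditions of [9, Theorem 3]. It needs neither upper semicontinuity in $y$, nor the closed graph condition, nor interior points of the cones. It adds a convexity condition in $v$, and uses radial forms of monotonicity and closedness.
- Theorem 2 treats case (1) with a fixed cone, finite-dimensional definable data, closed $K$ and compact convex values. There it improves [9, Corollary 4] in both hypothesis and conclusion. Pseudomonotonicity is relaxed to a weak form of quasimonotonicity, the hemicontinuity is unchanged, and the solution is strong.
- Theorem 3 gives an approximate form of Theorem 2 without definability, for bounded $T$ on a totally bounded convex subset of a normed space.

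These theorems do not contain [9, Theorem 3], which holds in arbitrary topological vector spaces. Some change of hypotheses is unavoidable: in Example 2 all its assumptions hold, the data are semialgebraic, and there is no strong solution.

Our main tool is the Fubini theorem for the Euler characteristic, from the Euler calculus of Viro [19] and Schapira [16]; see the survey [5]. The use of this invariant to prove intersection theorems for convex sets goes back to Hadwiger [10] and Klee [11]. We have not seen it used to prove existence for equilibrium problems of the present kind.

## 2 Preliminaries

We write $\operatorname{ri}K$ for the relative interior of a finite-dimensional convex set, and $[x,y]$, $[x,y[$, $]x,y[$ for segments. For $x,y\in K$, put
$$S(x,y):=\{v\in T(y): f(x,y,v)\cap(-C(y))\neq\emptyset\}.$$
In case (1), $S(x,y)=\{v\in T(y):\langle v,x-y\rangle\in C(y)\}$.

**Definition 1.** Let $X$ be finite-dimensional.

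(i) $f$ is *$C_y$-concave in $x$* [9] if, for all $x_1,x_2,y\in K$, $t\in D$ and $\alpha\in[0,1]$,
$$f(\alpha x_1+(1-\alpha)x_2,y,t)\subset\alpha f(x_1,y,t)+(1-\alpha)f(x_2,y,t)+C(y).$$

(ii) $f$ is *radially monotone* with respect to $T$ if, for $x\in\operatorname{ri}K$ and $y\in K$, $S(x,y)\ne\emptyset$ implies $S(x,z)\neq\emptyset$ for all $z\in[x,y]$.

(iii) $f$ is *radially closed* with respect to $T$ if, for $x\in\operatorname{ri}K$ and $y\in K\setminus\{x\}$, we have $S(x,y)\neq\emptyset$ whenever $S(x,z)\ne\emptyset$ for all $z\in[x,y[$.

**Definition 2.** Let $X,Z$ be normed spaces, $C\subset Z$ a fixed closed convex cone, and $T:K\rightrightarrows L(X,Z)$.

(i) $T$ is *$C$-pseudomonotone* if, for $x,y\in K$ and $u\in T(y)$, $\langle u,x-y\rangle\in\operatorname{int}C$ implies $\langle v,x-y\rangle\in\operatorname{int}C$ for all $v\in T(x)$.

(ii) $T$ is *partly $C$-quasimonotone* if the same premise implies $\langle v,x-y\rangle\in C$ for some $v\in T(x)$.

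(iii) $T$ is *$u$-hemicontinuous* if, for $x,y\in K$, the mapping $\alpha\mapsto\langle T(y+\alpha(x-y)),y-x\rangle$ on $[0,1]$ is upper semicontinuous at $0$.

Conditions (i) and (iii) are those of [9, Corollary 4] for a fixed cone. Both (i) and the usual quasimonotonicity, which has "for all $v$" in (ii), imply (ii). Compactness in $L(X,Z)$ always refers to the operator norm.

Fix an o-minimal structure on the real field [18]. Its sets are called *definable*, and a mapping is definable if its graph is. The reader may take "definable" to mean "semialgebraic". A set described by a first-order formula in definable sets is definable.

**Lemma 1** ([18, Chapter 4, §2]). *Each definable set $A$ has an Euler characteristic $\chi(A)\in\mathbb Z$, with the following properties.*

(i) *$\chi$ is additive on finite disjoint unions and invariant under definable bijections.*

(ii) *$\chi$ equals $0$ on the empty set, $1$ on a point, $-1$ on an open interval, and $1-(-1)^k$ on the unit sphere of $\mathbb R^k$.*

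(iii) *If $\varphi:A\to B$ is definable, not necessarily continuous, and $\chi(\varphi^{-1}(b))=c$ for all $b\in B$, then $\chi(A)=c\,\chi(B)$.*

**Lemma 2.** (i) *Let $A\subset\mathbb R^n$ be definable and $a\in\mathbb R^n$. If each open ray from $a$ meets $A$ in the empty set or in a half-open segment, then $\chi(A\setminus\{a\})=0$.*

(ii) *If $A$ is a nonempty compact convex definable set of dimension $k$, then $\chi(A)=1$ and $\chi(\operatorname{ri}A)=(-1)^k$.*

*Proof.* A half-open segment has $\chi=0$. So (i) follows from Lemma 1(iii), applied to $\varphi(x)=(x-a)/\|x-a\|$.

For (ii), take $a\in\operatorname{ri}A$. Part (i) gives $\chi(A)=1$. The mapping $\varphi$ sends $\operatorname{ri}A\setminus\{a\}$ onto the unit sphere of a $k$-dimensional space, with open segments as fibers. Hence $\chi(\operatorname{ri}A)=1-(1-(-1)^k)=(-1)^k$. □

The next lemma carries an inequality from the inside of a triangle to one of its edges. The difficulty is that $u$-hemicontinuity controls $T$ on a line only in the direction of that line.

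**Lemma 3.** *Let $X,Z$ be normed spaces and $C\subset Z$ a closed convex cone. Let $T:K\rightrightarrows L(X,Z)$ be $u$-hemicontinuous, with nonempty compact convex values. Let $x,x',y\in K$, $a=x-y$ and $b=x'-y$. Suppose that, for every point*
$$p=y+sa+hb,\qquad s,h>0,\quad s+h<1,\tag{1}$$
*there is $v\in T(p)$ with $\langle v,p-y\rangle\in C$. Then, for every $s\in[0,1[$, there is $v\in T(y+sa)$ with $\langle v,a\rangle\in C$.*

*Proof.* Write $z_s=y+sa$, and suppose that $\langle T(z_{s_0}),a\rangle\cap C=\emptyset$ for some $s_0\in[0,1[$. By separation, there is $\xi\in Z^*$ that is nonnegative on $C$ and negative on $\langle T(z_{s_0}),a\rangle$. By $u$-hemicontinuity, $\xi$ is negative on $\langle T(z_s),a\rangle$ for all $s$ in a nonempty open interval $I\subset\,]0,1[$.

Fix $s\in I$. Since $T(z_s)$ is compact, there is an integer $k\geq1$ such that $\xi$ is negative on $\langle T(z_s),a_\pm\rangle$, where $a_\pm=a\pm b/k$. For small $\tau>0$, the points $z_s+\tau a_+$ and $z_s-\tau a_-$ have the form (1). By $u$-hemicontinuity, there is an integer $l\ge1$ such that, for $0<\tau<1/l$, they have this form and
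$$\xi<0\ \text{ on }\ \langle T(z_s+\tau a_+),a_+\rangle\ \text{ and on }\ \langle T(z_s-\tau a_-),a_-\rangle.\tag{2}$$

Uncountably many $s\in I$ share the same pair $(k,l)$. Among them choose $s<s'$ with $\tau:=(s'-s)/2<1/l$. Then
$$p:=z_s+\tau a_+=z_{s'}-\tau a_-,\qquad p-y=(s/2+\tau)a_++(s/2)a_-.$$
By (2) at $s$ and at $s'$, $\xi$ is negative on $\langle T(p),p-y\rangle$. This contradicts the hypothesis. □

The following two results are needed only in Section 4. The first is a special case of a theorem of Uspenskij, and the second of a theorem of Eilenberg and Montgomery.

**Theorem A** ([17]). *Let $P$ be a polytope and $E$ a topological space. If $O:P\rightrightarrows E$ has an open graph and nonempty contractible values, then $O$ has a continuous selection.*

**Theorem B** ([7]). *Let $P$ be a convex polytope. If $F:P\rightrightarrows P$ has a closed graph and nonempty contractible values, then $F$ has a fixed point.*

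## 3 Solutions of (GVEP) with definability

In this section $X$, $Y$ and $Z$ are Euclidean spaces.

**Theorem 1.** *Let $K$ be closed and convex, let $K,C,T,f$ be definable, and let $f$ have nonempty compact values. Assume that:*

(i) *$0\in f(x,x,t)\subset C(x)$ for all $x\in K$, $t\in D$;*

(ii) *$f$ is $C_y$-concave in $x$;*

(iii) *for $x\in\operatorname{ri}K$ and $y\in K$, the set $S(x,y)$ is compact and convex, possibly empty;*

(iv) *$f$ is radially monotone and radially closed with respect to $T$;*

(v) *there are a compact set $M\subset K$ and $\bar z\in M$ such that $f(\bar z,y,v)\subset C_0(y)$ for all $y\in K\setminus M$, $v\in T(y)$.*

*Then (GVEP 4) has a solution $(y,v)$ with $y\in M$. If the cones are proper, it also solves (GVEP 3).*

*Proof.* Choose a closed ball whose interior contains $M$, and let $K_0$ be its intersection with $K$. Then $K_0$ is compact, convex and definable, and $\operatorname{ri}K_0\subset\operatorname{ri}K$. Consider the definable set
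$$R:=\{(x,y,v): x\in\operatorname{ri}K_0,\ y\in K_0,\ v\in S(x,y)\}.$$
We compute $\chi(R)$ through two projections.

*Step 1: $\chi(R)=(-1)^{\dim K_0}$.* Fix $x\in\operatorname{ri}K_0$, and put
$$V(x):=\{y\in K_0:S(x,y)\ne\emptyset\}.$$
By (i), $x\in V(x)$. By (iv), each open ray from $x$ meets $V(x)$ in the empty set or in a segment $]x,y]$. So $\chi(V(x))=1$ by Lemma 2(i).

The fiber of $R$ over $x$ projects onto $V(x)$. The fibers of this projection are the sets $S(x,y)$, which have $\chi=1$ by (iii) and Lemma 2(ii). Thus every fiber of $R$ over $\operatorname{ri}K_0$ has $\chi=1$, and
$$\chi(R)=\chi(\operatorname{ri}K_0)=(-1)^{\dim K_0}.$$

*Step 2: if $y\in K_0$, $v\in T(y)$, and $f(x_0,y,v)\subset C_0(y)$ for some $x_0\in K_0$, then the fiber of $R$ over $(y,v)$ has $\chi=0$.* Write $C=C(y)$. The fiber is
$$F=\{x\in\operatorname{ri}K_0:f(x,y,v)\cap(-C)\neq\emptyset\},$$
and $x_0\notin F$. Take an open ray from $x_0$ that meets $\operatorname{ri}K_0$. Its intersection with $\operatorname{ri}K_0$ is $]x_0,x_1[$ for some $x_1\in K_0$. Put
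$$\varphi(\rho)=f(x_0+\rho(x_1-x_0),y,v),\qquad J=\{\rho\in[0,1[\ :\varphi(\rho)\cap(-C)=\emptyset\}.$$
Then $0\in J$.

Let $\rho\in J$ and $0<\alpha\le1$. By (ii), and since $\varphi(0)\subset C$,
$$\varphi(\alpha\rho)\subset\alpha\varphi(\rho)+C.$$
The right side does not meet $-C$. Hence $[0,\rho]\subset J$.

Again by (ii), for $0<\alpha<1$,
$$\varphi((1-\alpha)\rho+\alpha)\subset(1-\alpha)\Big(\varphi(\rho)+\frac{\alpha}{1-\alpha}\varphi(1)\Big)+C.$$
The compact set $\varphi(\rho)$ has positive distance from $-C$, and $\varphi(1)$ is bounded. So the right side misses $-C$ for small $\alpha$. Thus $J$ has no largest element.

Therefore $J=[0,\rho_0[$ with $0<\rho_0\le1$. The ray meets $F$ in the points with parameter in $[\rho_0,1[$, which form a half-open segment or the empty set. Lemma 2(i) gives $\chi(F)=0$.

*Step 3: there are $y\in K_0$ and $v\in T(y)$ such that*
$$f(x,y,v)\not\subset C_0(y),\qquad\forall x\in K_0.\tag{3}$$
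Otherwise Step 2 applies to every such pair $(y,v)$. Lemma 1(iii) then gives $\chi(R)=0$, contrary to Step 1.

*Step 4: this pair solves (GVEP 4).* Since $\bar z\in K_0$, (3) and (v) give $y\in M$. Suppose that $f(x,y,v)\subset C_0(y)$ for some $x\in K$. For small $\alpha>0$, the point $x_\alpha=y+\alpha(x-y)$ lies in $K_0$. By (i) and (ii),
$$f(x_\alpha,y,v)\subset\alpha C_0(y)+C(y)\subset C_0(y).$$
This contradicts (3). □

**Remark 1.** Condition (iii) is automatic for single valued $T$. It also holds if $T$ has compact convex values and $f$ is single valued and affine in $t$. Condition (iv) concerns one segment at a time, and it is the only condition that relates the data at different points $y$.

**Corollary 1.** *Let $K$ be closed and convex. Let $K$, $C$ and $T:K\rightrightarrows L(X,Z)$ be definable, and let $T$ be $u$-hemicontinuous with nonempty compact convex values. Assume that:*

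(i) *the restriction of $C$ to each closed segment in $K$ has a closed graph;*

(ii) *for $x,y\in K$ and $u\in T(y)$, $\langle u,x-y\rangle\in C(y)$ implies $\langle v,x-y\rangle\in C(x)$ for some $v\in T(x)$;*

(iii) *there are a compact $M\subset K$ and $\bar z\in M$ with $\langle T(y),y-\bar z\rangle\subset C_0(y)$ for all $y\in K\setminus M$.*

*Then there are $y\in M$ and $v\in T(y)$ with $\langle v,y-x\rangle\notin C_0(y)$ for all $x\in K$.*

*Proof.* Put $f(x,y,t)=\langle t,y-x\rangle$. Only condition (iv) of Theorem 1 needs checking. For $z\in\,]x,y[$, the vectors $z-y$ and $x-z$ are positive multiples of $x-y$. So (ii), applied to $z$ and $y$, gives radial monotonicity.

For radial closedness, let $z_j\to y$ in $]x,y[$ and $\zeta_j\in\langle T(z_j),x-y\rangle\cap C(z_j)$. By $u$-hemicontinuity and compactness, a subsequence of $(\zeta_j)$ converges to a point of $\langle T(y),x-y\rangle$. By (i), this point lies in $C(y)$. □

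A pseudomonotone operator need not satisfy (ii) of Corollary 1. The next proof shows that radial monotonicity would nevertheless hold if there were no strong solution.

**Theorem 2.** *Let $K$ be closed and convex, and let $C$ be a fixed proper closed convex cone with nonempty interior. Let $T:K\rightrightarrows L(X,Z)$ have nonempty compact convex values, and let $K,C,T$ be definable. Assume that:*

(i) *$T$ is partly $C$-quasimonotone;*

(ii) *$T$ is $u$-hemicontinuous;*

(iii) *there are a compact $M\subset K$ and $\bar z\in M$ with $\langle T(y),y-\bar z\rangle\subset\operatorname{int}C$ for all $y\in K\setminus M$.*

*Then there are $y\in M$ and $v\in T(y)$ with $\langle v,y-x\rangle\notin\operatorname{int}C$ for all $x\in K$.*

*Proof.* Put $f(x,y,t)=\langle t,y-x\rangle$. By (iii), every solution of (GVEP 3) has $y\in M$. Suppose that there is none.

Conditions (i)–(iii) and (v) of Theorem 1 hold. Since $C$ is closed, $u$-hemicontinuity makes $f$ radially closed. We show that $f$ is radially monotone.

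Let $x\in\operatorname{ri}K$, $y\in K$ and $u\in S(x,y)$. The pair $(y,u)$ is not a solution, so there is $w\in K$ with $\langle u,y-w\rangle\in\operatorname{int}C$. Choose $\eta>0$ with $x':=x+\eta(y-w)\in K$. For $p$ as in (1),
$$\langle u,p-y\rangle=(s+h)\langle u,x-y\rangle+h\eta\langle u,y-w\rangle\in\operatorname{int}C.$$
By (i), there is $v\in T(p)$ with $\langle v,p-y\rangle\in C$. Lemma 3 now gives $S(x,z)\neq\emptyset$ for all $z\in\,]x,y]$. Also $S(x,x)=T(x)\ne\emptyset$.

Theorem 1 therefore yields a solution of (GVEP 3), a contradiction. □

**Remark 2.** If $T$ is upper semicontinuous on $K$ and $K$ is compact, the conclusion of Theorem 2 follows from scalarization and Kakutani's theorem. Under $u$-hemicontinuity that argument is unavailable. Passing to the closed convex regularization of $T$ does not help, since it produces an element that may lie outside $T(y)$.

The next two examples adapt the classical device of a function that is continuous on lines but varies rapidly inside a parabolic cusp. They share the following data. Let
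$$K=\{(r,s):|s|\le2r,\ r\le1/10\},\qquad C=\mathbb R^2_+,$$
and write $\zeta>0$ for $\zeta\in\operatorname{int}C$. Define linear maps
$$A_+d=(2d_1-d_2,\,-d_1-d_2),\qquad A_-d=(-d_1+d_2,\,2d_1+d_2).$$
Let $\mathcal A$ be the segment of the maps $A^\tau=\tau A_++(1-\tau)A_-$, $0\le\tau\le1$. For $y=(r,s)\in K\setminus\{0\}$, put
$$q(y)=s/r^2-3,\qquad\lambda(y)=\min\{1,|q(y)|\}.$$
We use four facts.

(a) If $A_+d>0$, then $d_2<-|d_1|$. Hence $s-\kappa r^2$ decreases strictly in the direction $d$ on $K$, for each $\kappa\in[0,5]$. If $A_-d>0$, then $d_2>|d_1|$, and these functions increase strictly.

(b) For each $A\in\mathcal A$ there is $x\in K$ with $Ax>0$. Indeed, $A^\tau(1,-2)=(7\tau-3,\tau)$ and $A^\tau(1,2)=(1-\tau,4-7\tau)$. Use the first direction for $\tau\ge1/2$ and the second for $\tau\le1/2$.

(c) $A^\tau(-y)>0$ fails for every $y=(r,s)\in K$. For $\tau\geq1/2$ the first coordinate is at most $(\tau-1)r$. For $\tau\le1/2$ the second is at most $-\tau r$.

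(d) On each segment in $K$ starting at $0$, $q$ has constant sign and $|q|\geq2$ near $0$.

**Example 1** (a weak solution that is not strong). Put $T(0)=-\mathcal A$. For $y\neq0$ put $T(y)=\{-\lambda(y)A_\pm\}$, where $\pm$ is the sign of $q(y)$. Then $T$ is semialgebraic and continuous off $0$. By (d), it is upper semicontinuous on every segment.

The operator $T$ is $C$-pseudomonotone. Let $u\in T(y)$ and $\langle u,x-y\rangle>0$. By (c), $y\neq0$, and so $q(y)\neq0$. If $q(y)>0$, then $A_+(y-x)>0$. By (a) with $\kappa=3$, we have $x\neq0$ and $q(x)>0$, whence $\langle T(x),x-y\rangle>0$. The case $q(y)<0$ is symmetric.

By (a), no $x$ satisfies both $A_+x>0$ and $A_-x>0$, so $0$ solves (GVEP 1). By (b), no $v\in T(0)$ makes it a solution of (GVEP 3). The points $y\neq0$ with $q(y)=0$ are strong solutions, and they accumulate at $0$. Thus the strong solutions in Theorem 2 need not form a closed set.

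**Example 2** (the hypotheses of [9, Theorem 3] do not give a strong solution). Let $A_0d=(-d_1,-d_1)$. For $y\neq0$, put
$$B(y)=\lambda(y)A_\pm+(1-\lambda(y))A_0,$$
where $\pm$ is the sign of $q(y)$. There is $L>0$ such that, for $x=(r,s)\in K\setminus\{0\}$ and $y\in K$,
$$\|B(x)-A\|\le L\|x-y\|/r^2,\tag{4}$$
where $A=B(y)$ if $y\neq0$, and $A\in\mathcal A$ if $y=0$. Indeed, $B$ is a Lipschitz function of $q$, and $\|\nabla q\|\le20/r^2$ at the points of $K$ within distance $r/2$ of $x$. For all other $y$ we have $\|x-y\|\ge r^2$, and the maps involved are bounded.

Put $\Lambda(x)=Lr^{-2}\max\{0,2-|q(x)|\}$. Let $D$ be the set of triples $(A,p,\mu)$ with $A\in L(\mathbb R^2,\mathbb R^2)$, $p\in K$ and $\mu\geq0$. Define
$$T(0)=\mathcal A\times\{0\}\times\{0\},\qquad T(y)=\{(B(y),y,\Lambda(y))\}\quad(y\neq0),$$
$$f(x,y,(A,p,\mu))=A(x-y)-\mu\|y-p\|\,\|x-y\|\,(1,1).$$
The function $f$ is continuous, semialgebraic, $C$-concave in $x$, and zero for $x=y$. The mapping $T$ is semialgebraic and has compact convex values. By (d), it is upper semicontinuous on every segment. For $v=(A,y,\mu)\in T(y)$ we have $f(x,y,v)=A(x-y)$.

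Pseudomonotonicity in the sense of [9] means that $f(x,y,u)>0$ for some $u\in T(x)$ implies $f(x,y,v)>0$ for all $v\in T(y)$. We check it in three cases.

- If $x=0$, the premise fails by (c).
- If $|q(x)|\le1$, then (4) gives $f(x,y,v)-f(x,y,u)\in C$.
- If $q(x)\ge1$, the premise gives $A_+(x-y)>0$. By (a) with $\kappa=4$, we get $y\neq0$ and $q(y)>1$. Hence $f(x,y,v)=A_+(x-y)>0$. The case $q(x)\le-1$ is symmetric, with $\kappa=2$.

So all hypotheses of [9, Theorem 3] hold, with $M=K$. Yet (GVEP 3) has no solution. At $y=0$ this follows from (b). If $q(y)\ge0$, the direction $d=(-1,-3)$ is feasible at $y$ and $B(y)d>0$. If $q(y)\le0$, use $d=(-1,3)$.

All hypotheses of Theorem 1 other than radial monotonicity also hold here. So radial monotonicity cannot be replaced by the pseudomonotonicity of [9].

## 4 Solutions of (GVEP) without definability

We first show that the conclusion (GVEP 4) of Theorem 1 depends on definability. The example uses a well-ordering construction of the kind used by Conway and Croft [4].

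**Example 3.** Let $K$ be the closed unit ball of $\mathbb R^3$. There is a family of disjoint segments $[a,b]$, with $a\in\partial K$ and $b\in\operatorname{int}K$, that covers $\operatorname{int}K$.

To construct it, well-order $\operatorname{int}K$ so that each point has fewer than continuum many predecessors. Suppose that the current point $b$ is not yet covered. Each earlier segment lies in a plane through $b$, and each such plane contains at most two of the directions $(1,\tau,\tau^2)$, $\tau\in\mathbb R$. So some line through $b$ misses all earlier segments. Add the segment of this line from a boundary point $a$ to $b$.

Put $d(y)=b-a$ for $y\in[a,b]$, and $d(y)=-y$ at the uncovered boundary points. Let $C(y)=\mathbb R_+d(y)$, $T(y)=D=\{0\}$ and $f(x,y,0)=x-y$.

For $x\in\operatorname{int}K$ and $y\neq x$, we have $S(x,y)\neq\emptyset$ exactly when $y$ lies in a segment $[a,b]$ of the family and $x\in[a,y]$. Hence (i)–(v) of Theorem 1 hold, with $M=K$. However, $d(y)$ is a feasible direction at every $y$, so (GVEP 4) has no solution.

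The cones in Example 3 have empty interior. For a fixed cone with interior, an approximate form of Theorem 2 survives.

**Theorem 3.** *Let $X,Z$ be normed spaces and $K\subset X$ a nonempty, convex and totally bounded set. Let $C\subset Z$ be a proper closed convex cone, and let $e\in\operatorname{int}C$. Let $T:K\rightrightarrows L(X,Z)$ have nonempty compact convex values. Assume that:*

(i) *$T$ is partly $C$-quasimonotone;*

(ii) *$T$ is $u$-hemicontinuous;*

(iii) *$T(K)$ is bounded.*

*Then, for every $\varepsilon>0$, there are $y\in K$ and $v\in T(y)$ such that*
$$\langle v,y-x\rangle\notin\varepsilon e+\operatorname{int}C,\qquad\forall x\in K.$$

*Proof.* Suppose that this fails for some $\varepsilon$. Let $L$ bound the norms in $T(K)$. Choose $\delta>0$ such that $\frac\varepsilon2e+\zeta\in C$ whenever $\|\zeta\|\le L\delta$. Let $W\subset K$ be a finite $\delta$-net of $K$, and let $P$ be its convex hull. Then
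$$\forall y\in P,\ \forall v\in T(y),\ \exists w\in W:\quad\langle v,y-w\rangle\in\tfrac\varepsilon2e+C.\tag{5}$$
Put
$$G:=\{(x,y)\in\operatorname{ri}P\times P:\langle T(y),x-y\rangle\cap C\neq\emptyset\}.$$

*Step 1: $G$ is closed in $\operatorname{ri}P\times P$, and $\{y:(x,y)\in G\}$ is star-shaped at $x$.* Let $(x_j,y_j)\in G$ converge to $(x,y)\in\operatorname{ri}P\times P$. It suffices to show that $(x,z)\in G$ for all $z\in[x,y]$, since constant sequences are allowed.

Choose $v_j\in T(y_j)$ with $\langle v_j,x_j-y_j\rangle\in C$. After passing to a subsequence, one $w\in W$ satisfies (5) for all pairs $(y_j,v_j)$. Choose $\eta>0$ with $x':=x+\eta(y-w)\in P$, and let $p$ be as in (1). Then
$$p-y_j=(s+h)(x_j-y_j)+h\eta(y_j-w)+r_j,\qquad r_j\to0.$$
By (iii), for large $j$,
$$\langle v_j,p-y_j\rangle\in\tfrac{h\eta\varepsilon}2e+\langle v_j,r_j\rangle+C\subset\operatorname{int}C.$$
By (i), there are $u_j\in T(p)$ with $\langle u_j,p-y_j\rangle\in C$. Since $T(p)$ is compact, some $u\in T(p)$ satisfies $\langle u,p-y\rangle\in C$. Lemma 3 gives $(x,z)\in G$ for $z\in\,]x,y]$, and clearly $(x,x)\in G$.

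*Step 2: for $y\in P$, the set $O(y):=\{x\in\operatorname{ri}P:(x,y)\notin G\}$ is nonempty and contractible.* Let $\Xi$ be the nonempty convex set of all $\xi\in Z^*$ with $\xi\ge0$ on $C$ and $\xi(e)=1$. For $\xi\in\Xi$, put
$$O_\xi:=\{x\in\operatorname{ri}P:\xi(\langle v,x-y\rangle)<0\ \ \forall v\in T(y)\}.$$
These sets are convex and open in $\operatorname{ri}P$. By separation, their union is $O(y)$. By (5) and the minimax theorem for a continuous biaffine function on compact convex sets,
$$\min_{x\in P}\max_{v\in T(y)}\xi(\langle v,x-y\rangle)=\max_{v\in T(y)}\min_{x\in P}\xi(\langle v,x-y\rangle)\le-\varepsilon/2.$$
Since $\operatorname{ri}P$ is dense in $P$, every $O_\xi$ is nonempty.

Let $Q\subset O(y)$ be nonempty and compact. Cover it by $O_{\xi_1},\dots,O_{\xi_k}$, and let $\Delta$ be the convex hull of $\xi_1,\dots,\xi_k$. A partition of unity gives a continuous $\beta:Q\to\Delta$ with $x\in O_{\beta(x)}$ for all $x\in Q$.

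The sets $\{\xi\in\Delta:x\in O_\xi\}$, $x\in\operatorname{ri}P$, are open and cover $\Delta$. A second partition of unity gives a continuous $\sigma:\Delta\to\operatorname{ri}P$ with $\sigma(\xi)\in O_\xi$ for all $\xi\in\Delta$.

For $x\in Q$, the segment from $x$ to $\sigma(\beta(x))$ lies in $O_{\beta(x)}$. So the inclusion of $Q$ in $O(y)$ is homotopic to a map that factors through $\Delta$, and is therefore null-homotopic. Hence $O(y)$ is path connected and has trivial homotopy groups. It is open in a finite-dimensional affine space, so it is contractible by Whitehead's theorem.

*Step 3.* By Step 1, $O$ has an open graph. Theorem A gives a continuous $g:P\to\operatorname{ri}P$ with $(g(y),y)\notin G$ for all $y\in P$. By Step 1 again, the mapping
$$F(y):=\{z\in P:(g(y),z)\in G\}$$
has a closed graph and nonempty star-shaped values. Theorem B gives $y\in F(y)$, a contradiction. □

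**Corollary 2.** *In Theorem 3, let $X$ and $Z$ be finite-dimensional and $K$ compact. Then the closure of the graph of $T$ contains a pair $(y,v)$ with $\langle v,y-x\rangle\notin\operatorname{int}C$ for all $x\in K$.*

*Proof.* Apply Theorem 3 with $\varepsilon=1/j$ and take a convergent subsequence of the pairs obtained. The complement of $\operatorname{int}C$ is closed, so the limit has the required property. □

**Remark 3.** Corollary 2 does not pass to convex hulls of nearby values of $T$. We do not know whether the pair can always be found in the graph itself. In particular, we leave open whether Theorem 2 holds without definability, and whether it holds in infinite dimensions.
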